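\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\SubGrad}{\mathsf{SubGrad}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=\textup{(\alph*)},topsep=2pt,itemsep=1pt}

\title{The Normalized Subgradient Method Beyond Convexity:\\ Exact Convergence Thresholds and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

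\begin{document}
\maketitle

\begin{abstract}
On a convex function, the iterates of the normalized subgradient method converge whenever the step lengths $\beta_k$ are square summable. On a weakly convex function with bounded sublevel sets, nonsummable and square summable step lengths are known to make every accumulation point stationary. We determine when the iterates themselves converge, and how fast. For functions with \L ojasiewicz exponent $\theta$ and regularly decreasing step lengths, convergence is guaranteed if and only if $\sum_k\beta_k^{q}<\infty$, where $q=\max\{1,(3-4\theta)/(2-2\theta)\}$. Thus, square summability is insufficient even for sharp functions, where the correct exponent is $3/2$. Once $\theta\ge1/2$, no regular nonsummable sequence works, even for functions with a Lipschitz gradient and the global Polyak--\L ojasiewicz property. We then show that normalizing only the large subgradients removes the dependence on $\theta$: the resulting method converges on all weakly convex Kurdyka--\L ojasiewicz functions with bounded sublevel sets when $\sum_k\beta_k^{3/2}<\infty$, and this condition is again exact. For polynomially decaying step sizes, we obtain last-iterate rates together with matching lower bounds. No global Lipschitz continuity is assumed. The convergence results extend to the proximal subgradient method and to the stochastic subgradient method without interpolation.
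\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^d\to\R$ be $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex, and suppose that its sublevel sets are bounded. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x),
\end{equation}
with optimal value $f^*$ and solution set $\calX^*$. The function need not be smooth or globally Lipschitz. The subgradient method ($\SubGrad$) for \eqref{eq:problem} is
\[
x^{k+1}=x^k-\alpha_kg(x^k),\qquad g(x^k)\in\partial f(x^k).
\]
Its step sizes are obtained from a prescribed positive sequence $\{\beta_k\}$ by one of three rules:
\[
\text{normalized: }\ \alpha_k=\frac{\beta_k}{\|g(x^k)\|},\qquad
\text{clipped: }\ \alpha_k=\frac{\beta_k}{\max\{1,\|g(x^k)\|\}},\qquad
\text{plain: }\ \alpha_k=\beta_k.
\]
If $g(x^k)=0$ under the normalized rule, the trajectory stays at the stationary point $x^k$ from then on. We disregard this trivial case in the proofs. We call $\{\beta_k\}$ \emph{admissible} if
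\[
\beta_{k+1}\le\beta_k,\qquad \sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty,
\]
and \emph{regular} if, in addition, $\beta_k-\beta_{k+1}=\mathcal O(\beta_k^2)$. The usual choices $\beta_k=c/(k+1)^\gamma$ with $c>0$ and $\frac12<\gamma\le1$ are regular.

\paragraph{The context and our goal.}
If $f$ is convex and $\{\beta_k\}$ is admissible, the normalized and clipped iterates converge to a minimizer; see \cite{AIS}. The reason is that one step increases the squared distance to any minimizer by at most $\beta_k^2$. Li, Zhao, Zhu, and So \cite[Theorem 3]{LZZS} showed that part of this theory survives under weak convexity. Under the normalized rule, the trajectory is bounded and
\begin{equation}\label{eq:known}
\|\nabla f_\lambda(x^k)\|\to0,
\end{equation}
where $f_\lambda$ is the Moreau envelope of $f$. They left the rate of convergence in the weakly convex case open. Statement \eqref{eq:known} also leaves open whether $\{x^k\}$ has a limit.

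Even for gradient descent on smooth functions, convergence of the iterates requires a geometric assumption \cite{AMA}. The standard one is the \L ojasiewicz inequality. It holds at $\bar x$ with exponent $\theta\in[0,1)$ if, for some $\mu>0$,
\begin{equation}\label{eq:loj}
\dist(0,\partial f(x))\ge\mu|f(x)-f(\bar x)|^\theta\quad\text{for all $x$ near $\bar x$ with $f(x)\neq f(\bar x)$.}
\end{equation}
We write $\calF_\theta$ for the class of weakly convex functions, in any dimension, that have bounded sublevel sets and satisfy \eqref{eq:loj} at every stationary point. Semialgebraic losses, such as those of robust phase retrieval and robust matrix sensing, satisfy \eqref{eq:loj} with some exponent \cite{BDL}. A weakly convex function that is \emph{sharp}, i.e., $f-f^*\ge c\dist(\cdot,\calX^*)$ for some $c>0$, satisfies it with $\theta=0$ at its minimizers. The Polyak--\L ojasiewicz (PL) inequality is the global version of the case $\theta=\frac12$.

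For descent methods, \eqref{eq:loj} turns subsequential convergence into convergence of the whole sequence, with a rate. One may expect it to do the same for \eqref{eq:known}. Our goal is to decide this, by finding \emph{the exact step size condition under which $\SubGrad$ converges on $\calF_\theta$, and its exact rate}.

\subsection{New Convergence Thresholds and Rates for the Subgradient Method}

The expectation turns out to be false for every $\theta$. The exponent $2$ of the convex theory has to be replaced by
\[
q(\theta):=\max\left\{1,\ \frac{3-4\theta}{2-2\theta}\right\},
\]
which decreases from $\frac32$ at $\theta=0$ to $1$ at $\theta=\frac12$.

\begin{theorem}[threshold for the normalized rule]\label{thm:normalized}
Let $\theta\in[0,1)$, let $\{\beta_k\}$ be admissible, and consider $\SubGrad$ with the normalized rule.
\begin{enumerate}
\item If $\sum_k\beta_k^{q(\theta)}<\infty$, then for every $f\in\calF_\theta$, every trajectory converges to a stationary point.
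\item If $\{\beta_k\}$ is regular and $\sum_k\beta_k^{q(\theta)}=\infty$, then some $f\in\calF_\theta$ on $\R^4$ has a trajectory that does not converge. This function is differentiable at every iterate, all its stationary points are global minimizers, and $\calX^*$ is a two-dimensional disk. For $\theta=0$, it is sharp. For $\theta\ge\frac12$, it has a Lipschitz gradient and satisfies the PL inequality on $\R^4$.
\end{enumerate}
\end{theorem}

The failure in (b) is not caused by noise, by a bad choice of subgradients, or by spurious stationary points. For $\theta\ge\frac12$, it occurs for \emph{every} regular sequence, including $\beta_k=1/(k+1)$, on a function where gradient descent with a small constant step size converges linearly \cite{Polyak}.

The dependence on $\theta$ comes from the way normalization magnifies small subgradients. The clipped rule does not magnify them, and it still keeps the trajectory bounded without Lipschitz continuity. Its threshold is the same for all functions with the Kurdyka--\L ojasiewicz (KL) property, a weakening of \eqref{eq:loj} recalled in Section~\ref{sec:notions}.

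\begin{theorem}[threshold for the clipped and plain rules]\label{thm:clipped}
Let $\{\beta_k\}$ be admissible.
\begin{enumerate}
\item Suppose that $\sum_k\beta_k^{3/2}<\infty$ and that $f$ in \eqref{eq:problem} has the KL property at its stationary points. Then every trajectory of the clipped rule, and every bounded trajectory of the plain rule, converges to a stationary point.
\item If $\{\beta_k\}$ is regular and $\sum_k\beta_k^{3/2}=\infty$, then there is a sharp $f\in\calF_0$ on $\R^4$ for which each of these two rules has a bounded trajectory that does not converge. The function is differentiable at every iterate.
\end{enumerate}
\end{theorem}

Table~\ref{tab:summary} states both theorems for polynomial step sizes.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Function class & Normalized rule & Clipped rule\\
\midrule
Convex (known) & all $\gamma$ & all $\gamma$\\
$\calF_0$ & $\gamma>2/3$ & $\gamma>2/3$\\
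$\calF_\theta$, $0<\theta<1/2$ & $\gamma>(2-2\theta)/(3-4\theta)$ & $\gamma>2/3$\\
$\calF_\theta$, $1/2\le\theta<1$, or general KL & no $\gamma$ & $\gamma>2/3$\\
\bottomrule
\end{tabular}
\caption{The exact set of $\gamma\in(\frac12,1]$ for which $\beta_k=c/(k+1)^\gamma$ guarantees convergence of the iterates.}
\label{tab:summary}
\end{table}

\paragraph{Rates of convergence.}
Above the threshold, we obtain the worst-case rate of the last iterate. This answers the rate question of \cite{LZZS} on the classes $\calF_\theta$.

\begin{theorem}[optimal rates]\label{thm:rates}
Let $f\in\calF_\theta$ and $\beta_k=c/(k+1)^\gamma$, and let $x^\infty$ denote the limit of the trajectory.
\begin{enumerate}
\item Under the normalized rule with $\theta<\frac12$ and $1/q(\theta)<\gamma\le1$,
\[
\|x^k-x^\infty\|=\mathcal O\big(k^{1-\gamma q(\theta)}\big).
\]
\item Under the clipped rule with $\frac23<\gamma<1$,
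\[
\|x^k-x^\infty\|=
\begin{cases}
\mathcal O\big(k^{1-3\gamma/2}\big), & \theta\le\frac12,\\[2pt]
\mathcal O\big(k^{1-3\gamma/2}+k^{-(1-\gamma)(1-\theta)/(2\theta-1)}\big), & \theta>\frac12.
\end{cases}
\]
\end{enumerate}
In each case, some $f\in\calF_\theta$ has a trajectory that satisfies a lower bound of the same order for all large $k$.
\end{theorem}

Since $\nabla f_\lambda$ is Lipschitz and vanishes at $x^\infty$, the upper bounds also give rates in \eqref{eq:known}. We prove parts (a) of Theorems~\ref{thm:normalized} and~\ref{thm:clipped} in Section~\ref{sec:positive}, parts (b) in Section~\ref{sec:negative}, and Theorem~\ref{thm:rates} in Section~\ref{sec:rates}.

\paragraph{Our idea and extensions.}
Here is an informal explanation of $q(\theta)$. Let $\theta\le\frac12$ and $p=1/(1-\theta)$. Iterates that oscillate at distance $\beta$ from $\calX^*$ can see values of order $\beta^p$ and slopes of order $\beta^{p-1}$. Weak convexity permits these values to vary by a constant factor over a distance $\beta^{p/2}$ along $\calX^*$. This gives a tangential slope $\beta^{p/2}$, so a normalized step moves $\beta^{2-p/2}=\beta^{q(\theta)}$ along $\calX^*$.

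Such a drift goes downhill, so it should soon run out of height. We sustain it by letting the iterates oscillate along two transverse axes in turn. While they slide down using one axis, the function rises again along the other.

Two observations show that no faster drift can persist. First, a decreasing step size sequence supplies its own desingularizing function, which takes over where the KL inequality is too weak. This gives the exact summability condition, with no logarithmic loss. Second, when $\theta<\frac12$, the sublevel sets are close enough to convex that an arbitrarily small subgradient can be rescaled to length about $\beta^{p-1}$ and remain an approximate subgradient. The first observation also applies to the proximal and stochastic subgradient methods; see Section~\ref{sec:variants}.

\subsection{Prior Arts}

The analysis of $\SubGrad$ through the Moreau envelope is due to Davis and Drusvyatskiy \cite{DD}, and its Lipschitz-free form is due to Li et al.\ \cite{LZZS}. Our Lemma~\ref{lem:basic} is their argument. For sharp weakly convex functions, Davis et al.\ \cite{DDMP} proved local linear convergence with Polyak and geometrically decaying step sizes; see \cite{RA} for recent work that includes diminishing step sizes. Zhu, Zhao, and Zhang \cite{ZZZ} obtained an $\mathcal O(1/k)$ rate for the envelope values under a uniform KL condition with exponent $\frac12$. Rates for function values or for $\dist(x^k,\calX^*)$ do not control the motion along $\calX^*$. Indeed, our nonconvergent trajectories satisfy $\dist(x^k,\calX^*)=\mathcal O(\beta_k)$.

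The classical KL theory \cite{AMA,ABS,BST} relies on sufficient decrease, which $\SubGrad$ lacks. For smooth objectives, it has been extended to stochastic gradient and reshuffling methods \cite{Tadic,DK,LMQ,QMM}. We borrow two devices from this literature: working with tails of the error series, and grouping iterations into time windows. The exponent $\frac23$ appears in \cite{DK,QMM} as a consequence of gradient noise. Here it arises with exact subgradients. Xu, Li, and Pong \cite{XLP} recently developed a KL framework based on approximate weakly convex subdifferentials and applied it to bundle, penalty, and moving balls methods.

The closest positive result for $\SubGrad$ itself is that of Lai and Song \cite{LS}, with another proof by Chzhen and Schechtman \cite{CS}. It gives convergence of bounded trajectories of the plain rule for step sizes of order $1/k$, when $f$ is locally Lipschitz and definable in a polynomially bounded o-minimal structure. It does not need weak convexity. Within the weakly convex class, Theorem~\ref{thm:clipped} extends it to all KL functions and all $\gamma\in(\frac23,1]$. The closest negative result is that of R\'ios-Zertuche \cite{RZ}, who constructed a path-differentiable \L ojasiewicz function with a nonconvergent subgradient sequence for step sizes of order $1/k$. By Theorem~\ref{thm:clipped}(a), weak convexity rules out that behavior for the plain rule with $\beta_k=c/(k+1)$, so our examples need a different mechanism. As in \cite{RZ}, we prescribe the trajectory first. We then recover the function as a maximum of minorants, a standard interpolation technique \cite{THG}.

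\subsection{Basic Notions in Nonsmooth Optimization}\label{sec:notions}

The following facts can be found in \cite{RW,DD}. If $f$ is proper, lower semicontinuous, and $\rho$-weakly convex, then $g\in\partial f(x)$ if and only if
\begin{equation}\label{eq:wcvx}
f(z)\ge f(x)+\ip g{z-x}-\frac\rho2\|z-x\|^2\quad\text{for all }z.
\end{equation}
A point $x$ is stationary if $0\in\partial f(x)$. If $f$ is finite, then $\partial f$ is locally bounded, and at each nonstationary $x$ there is a unit \emph{steepest descent direction}, along which the directional derivative equals $-\dist(0,\partial f(x))$.

For $0<\lambda<1/\rho$, the minimum in $f_\lambda(x):=\min_z\{f(z)+\frac1{2\lambda}\|z-x\|^2\}$ is attained at a unique point $\widehat x=\prox_{\lambda,f}(x)$. The envelope $f_\lambda$ has a Lipschitz gradient, and
\begin{equation}\label{eq:moreau}
\nabla f_\lambda(x)=\frac{x-\widehat x}{\lambda}\in\partial f(\widehat x),\qquad
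f_\lambda(x)=f(\widehat x)+\frac\lambda2\|\nabla f_\lambda(x)\|^2.
\end{equation}
Conversely, $g\in\partial f(z)$ implies $\nabla f_\lambda(z+\lambda g)=g$. If $f$ has bounded sublevel sets, so does $f_\lambda$, because $f_\lambda(x)\le t$ implies $f(\widehat x)\le t$ and $\|x-\widehat x\|^2\le2\lambda(t-f^*)$.

The function $f$ has the \emph{KL property} at $\bar x$ if there is a continuous concave $\varphi:[0,t_0)\to\R_+$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,t_0)$, such that
\begin{equation}\label{eq:KL}
\varphi'\big(f(x)-f(\bar x)\big)\dist(0,\partial f(x))\ge1
\end{equation}
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<t_0$.

\begin{fact}[Lemma 6 of \cite{BST}]\label{fact:KL}
Suppose that a proper lower semicontinuous $f$ is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$. Then \eqref{eq:KL} holds with a single $\varphi$ and a single $t_0$ on a neighborhood of $\Omega$.
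\end{fact}

Under \eqref{eq:loj}, a finite covering shows that $\varphi$ can be taken to be a multiple of $t^{1-\theta}$. We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ independent of the running indices, and $a\asymp b$ if also $b\lesssim a$.

\section{Proofs of the Convergence Results}\label{sec:positive}

Throughout this section, $\{\beta_k\}$ is admissible. We consider any sequence $\{x^k\}$ that satisfies, for all large $k$ and all $z\in\R^d$,
\begin{equation}\label{eq:rec}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2a_k\Big(f(x^k)-f(z)-\frac\rho2\|x^k-z\|^2\Big)+K\beta_k^2.
\end{equation}
Here $a_k>0$ are weights, $K$ is a constant, and $\rho>0$ is any number for which $f$ is $\rho$-weakly convex. Expanding the square and using \eqref{eq:wcvx} gives \eqref{eq:rec} with $a_k=\alpha_k$ for all three rules. We can take $K=1$ for the normalized and clipped rules, and $K=\sup_k\|g(x^k)\|^2$ for a bounded trajectory of the plain rule.

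Set $\lambda=1/(2\rho)$, let $\Omega$ be the set of accumulation points of $\{x^k\}$, and define
\[
G_k:=\|\nabla f_\lambda(x^k)\|,\qquad u_k:=\sum_{j\ge k}a_jG_j^2,\qquad\tau_k:=\sum_{j\ge k}\beta_j^2.
\]

\begin{lemma}[consequences of the basic recursion]\label{lem:basic}
Under \eqref{eq:rec}, the sequence $\{x^k\}$ is bounded, $f_\lambda(x^k)$ converges to some $\bar f$, and for large $k$,
\begin{equation}\label{eq:ubound}
u_k\le2\big(f_\lambda(x^k)-\bar f\big)+2\rho K\tau_k.
\end{equation}
If also $a_k\gtrsim\beta_k$, then $G_k\to0$, and every point of $\Omega$ is stationary and has value $\bar f$.
\end{lemma}

\begin{proof}
By \eqref{eq:wcvx} at $\widehat x^k$ and \eqref{eq:moreau},
\[
f(x^k)-f(\widehat x^k)-\frac\rho2\|x^k-\widehat x^k\|^2\ge\Big(\frac1\lambda-\rho\Big)\|x^k-\widehat x^k\|^2=\frac\lambda2G_k^2.
\]
Take $z=\widehat x^k$ in \eqref{eq:rec} and use $f_\lambda(x^{k+1})\le f(\widehat x^k)+\frac1{2\lambda}\|x^{k+1}-\widehat x^k\|^2$ to get
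\begin{equation}\label{eq:descent}
f_\lambda(x^{k+1})\le f_\lambda(x^k)-\tfrac12a_kG_k^2+\rho K\beta_k^2.
\end{equation}
Hence $f_\lambda(x^k)+\rho K\tau_k$ is eventually nonincreasing, and it is bounded below by $f^*$. This proves the first two claims. Summing \eqref{eq:descent} gives \eqref{eq:ubound}.

If $a_k\gtrsim\beta_k$, then $\sum_k\beta_kG_k^2<\infty$, so $\liminf_k G_k=0$. Taking $z=x^k$ in \eqref{eq:rec} shows that $|G_{k+1}-G_k|\lesssim\beta_k$. For a fixed $\varepsilon>0$, every sufficiently late passage of $G_k$ from below $\varepsilon$ to above $2\varepsilon$ therefore contributes at least a fixed positive amount to $\sum_k\beta_kG_k^2$. There are only finitely many such passages, so $G_k\to0$. The last claim follows from \eqref{eq:moreau}.
\end{proof}

By \eqref{eq:moreau} and \eqref{eq:ubound}, there is a constant $M\ge1$ such that for large $k$,
\begin{equation}\label{eq:three}
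u_k\le M\max\big\{f(\widehat x^k)-\bar f,\ G_k^2,\ \tau_k\big\}.
\end{equation}

\subsection{A Convergence Criterion}\label{sec:criterion}

In this subsection, $p\in[1,2)$ and $q:=2-p/2$. We first pass from summability of $a_kG_k^2$ to summability of $a_kG_k$.

\begin{lemma}\label{lem:length}
Suppose that $\{x^k\}$ is bounded, $G_k\to0$, $f_\lambda(x^k)\to\bar f$, and \eqref{eq:three} holds for large $k$. Suppose also that $a_k\lesssim\beta_k^{2-p}$ and that $f$ has the KL property on $\Omega$. Then, with $\varphi$ from Fact~\ref{fact:KL}, we have for large $k$
\[
\sum_{j\ge k}a_jG_j\lesssim\varphi(u_k)+\sqrt{u_k}+\sum_{j\ge k}\beta_j^q.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:moreau}, we have $f=\bar f$ on $\Omega$, $\dist(\widehat x^j,\Omega)\to0$, $f(\widehat x^j)\to\bar f$, and $\dist(0,\partial f(\widehat x^j))\le G_j$. Also $u_j\downarrow0$ and $u_j-u_{j+1}=a_jG_j^2$. We may ignore the indices with $G_j=0$. We sort the other indices $j\ge k$ by the term that attains the maximum in \eqref{eq:three}.

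\emph{Case 1: $u_j\le M(f(\widehat x^j)-\bar f)$.} The KL inequality and concavity give $1/G_j\le\varphi'(u_j/M)$. Hence
\[
a_jG_j\le(u_j-u_{j+1})\varphi'(u_j/M)\le M\big(\varphi(u_j/M)-\varphi(u_{j+1}/M)\big).
\]
These indices contribute at most $M\varphi(u_k)$.

\emph{Case 2: $u_j\le MG_j^2$.} Here $a_jG_j\le\sqrt M(u_j-u_{j+1})/\sqrt{u_j}\le2\sqrt M(\sqrt{u_j}-\sqrt{u_{j+1}})$. These indices contribute at most $2\sqrt{Mu_k}$.

\emph{Case 3: $u_j\le M\tau_j$.} Define $\chi(t):=\beta_i^{-p/2}$ for $t\in(M\tau_{i+1},M\tau_i]$. Since $\{\beta_i\}$ is nonincreasing, $\chi\ge\beta_j^{-p/2}$ on $(0,u_j]$. Using $G_j\le\beta_j^{p/2}+G_j^2\beta_j^{-p/2}$, we obtain
\[
a_jG_j\le a_j\beta_j^{p/2}+\int_{u_{j+1}}^{u_j}\chi(t)\,dt.
\]
The first term is $\lesssim\beta_j^q$. The intervals $(u_{j+1},u_j]$ arising in this case are disjoint subsets of $(0,M\tau_k]$. So the integrals add up to at most
\[
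\int_0^{M\tau_k}\chi(t)\,dt=M\sum_{i\ge k}\beta_i^{2-p/2}=M\sum_{i\ge k}\beta_i^q.\qedhere
\]
\end{proof}

The trajectory itself can have infinite length, so we bound its diameter instead.

\begin{proposition}[convergence criterion]\label{prop:criterion}
Suppose that \eqref{eq:rec} holds with $\beta_k\lesssim a_k\lesssim\beta_k^{2-p}$, that $f$ has the KL property at its stationary points, and that $\sum_k\beta_k^q<\infty$. Then for large $k$,
\begin{equation}\label{eq:diam}
\sup_{n\ge k}\|x^n-x^k\|\lesssim G_k+\beta_k^{p/2}+\varphi(u_k)+\sqrt{u_k}+\sum_{j\ge k}\beta_j^q.
\end{equation}
Consequently, $\{x^k\}$ converges to a stationary point.
\end{proposition}

\begin{proof}
Fix a large $m$ and put $D_j=\|x^j-\widehat x^m\|$. By \eqref{eq:wcvx} at $\widehat x^m$, we have $f(x^j)-f(\widehat x^m)\ge-G_mD_j-\frac\rho2D_j^2$. Thus \eqref{eq:rec} with $z=\widehat x^m$ gives, for $j\ge m$,
\begin{equation}\label{eq:gronwall}
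D_{j+1}^2\le\big(1+(2\rho+1)a_j\big)D_j^2+a_jG_m^2+K\beta_j^2.
\end{equation}
Let $n\ge m$ satisfy $\sum_{j=m}^{n-1}a_j\le4$. Since $D_m=\lambda G_m$, unrolling \eqref{eq:gronwall} yields $D_n^2\lesssim G_m^2+\sum_{j=m}^{n-1}\beta_j^2$. Moreover, $\beta_j^2\le\beta_m^{p/2}\beta_j^q$ for $j\ge m$. With $H_m:=G_m+\beta_m^{p/2}$, it follows that
\begin{equation}\label{eq:window}
\|x^n-x^m\|\lesssim H_m+\sum_{j=m}^{n-1}\beta_j^q.
\end{equation}

Now let $k$ be so large that $a_j\le1$ for $j\ge k$. Since $\sum_ja_j=\infty$, we can split $\{k,k+1,\dots\}$ into consecutive finite windows $W_1,W_2,\dots$ with $1\le\sum_{j\in W_i}a_j\le2$. Let $m_0=k$, and for $i\ge1$ let $m_i$ minimize $H_j$ over $W_i$. Then
\[
H_{m_i}\le\sum_{j\in W_i}a_jH_j\lesssim\sum_{j\in W_i}(a_jG_j+\beta_j^q),\qquad i\ge1.
\]
Estimate \eqref{eq:window} applies with $m=m_i$ and any $n\in[m_i,m_{i+1}]$. Adding these estimates gives
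\[
\sup_{n\ge k}\|x^n-x^k\|\lesssim H_k+\sum_{j\ge k}(a_jG_j+\beta_j^q).
\]
Lemmas~\ref{lem:basic} and~\ref{lem:length} now give \eqref{eq:diam}. Its right-hand side tends to zero, so $\{x^k\}$ is a Cauchy sequence. The limit is stationary by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clipped}(a)}

Recursion \eqref{eq:rec} holds with $a_k=\alpha_k\le\beta_k$. The trajectory is bounded, so the subgradients along it are bounded and $a_k\gtrsim\beta_k$. Apply Proposition~\ref{prop:criterion} with $p=1$ and $q=\frac32$. \qed

\subsection{Proof of Theorem~\ref{thm:normalized}(a)}

Since $\sum_k\beta_k=\infty$, the hypothesis forces $\theta<\frac12$. Put $p=1/(1-\theta)\in[1,2)$, so that $q(\theta)=2-p/2$ and $p\theta=p-1$. The weights $\alpha_k=\beta_k/\|g(x^k)\|$ have no useful upper bound. The next lemma lets us replace them, because its last estimate does not involve the length of the subgradient. Part (b) is a standard error bound, cf.\ \cite{BDLM}, whose short proof we include.

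\begin{lemma}[geometry for $\theta<\frac12$]\label{lem:geometry}
Let $\Omega$ be a compact set of stationary points on which $f=\bar f$ and \eqref{eq:loj} holds with $\theta<\frac12$. There are $r,C>0$ such that the following hold.
\begin{enumerate}
\item If $\dist(z,\Omega)\le3r$, then $f(z)\ge\bar f$.
\item If $\dist(z,\Omega)\le3r$ and $t\ge\bar f$, then $\dist(z,\{f\le t\})\le C(f(z)-t)_+^{1/p}$.
\item If $\dist(x,\Omega)\le r$, $\|z-x\|\le r$, and $0\ne g\in\partial f(x)$, then
\[
\Big\langle\frac g{\|g\|},z-x\Big\rangle\le C\big(f(z)-\bar f+\|z-x\|^2\big)^{1/p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, \eqref{eq:loj} holds with a single $\mu$ on an open set $U\supset\Omega$. Let $\varepsilon=\mu/(2p)$.

(a) Since $p<2$, we can choose $r_0>0$ such that $(\rho r_0^2/2)^{1/p}<\varepsilon r_0/2$ and the closed $r_0$-neighborhood of $\Omega$ lies in $U$. Suppose that $\bar x\in\Omega$, $\|z-\bar x\|\le r_0/2$, and $f(z)<\bar f$. Consider
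\[
\Phi(x)=\varepsilon\|x-z\|-(\bar f-f(x))_+^{1/p}
\]
on the ball $\|x-\bar x\|\le r_0$. It is negative at $z$. It is positive on the boundary, where $\bar f-f\le\rho r_0^2/2$ by \eqref{eq:wcvx}. So it has an interior minimizer $x$, and $f(x)<\bar f$. By \eqref{eq:loj}, the derivative of $\Phi$ at $x$ along the steepest descent direction of $f$ is at most $\varepsilon-\mu/p<0$. This is a contradiction.

(b) Let $x$ minimize $\varepsilon\|\cdot-z\|+(f-t)_+^{1/p}$ over $\R^d$. Comparison with $z$ gives $\|x-z\|\le\varepsilon^{-1}(f(z)-t)_+^{1/p}$. Hence $x\in U$ if $r$ is small, uniformly in $t\ge\bar f$. If $f(x)>t$, then $\dist(0,\partial f(x))\ge\mu(f(x)-t)^\theta$, and the steepest descent direction gives a contradiction as in (a). Thus $f(x)\le t$.

(c) Write $n=g/\|g\|$ and $S=\{f\le f(x)\}$. By (a), part (b) applies to $S$. Let $z_0$ be a point of $S$ nearest to $z$. Then
\begin{equation}\label{eq:z0}
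\|z-z_0\|\lesssim(f(z)-\bar f)^{1/p},\qquad\|z_0-x\|\le2\|z-x\|.
\end{equation}
Let $z_{i+1}$ be a point of $S$ nearest to the midpoint $(x+z_i)/2$, and put $t_i=\|z_i-x\|$. By weak convexity, the value of $f$ at this midpoint is at most $f(x)+\rho t_i^2/8$. As long as $t_i\le2r$, part (b) gives
\[
\|z_{i+1}-(x+z_i)/2\|\le C_1t_i^{2/p},\qquad C_1:=\varepsilon^{-1}(\rho/8)^{1/p}.
\]
Since $p<2$, we can fix $\nu\in(\frac12,1)$ with $2\nu^{2/p}<1$, and shrink $r$ so that $C_1(2r)^{2/p-1}\le\nu-\frac12$. By induction, $t_i\le\nu^it_0$ and
\[
\ip n{z_i-x}\le2\ip n{z_{i+1}-x}+2C_1t_i^{2/p}
\]
for all $i$. Iterating,
\[
\ip n{z_0-x}\le2^i\ip n{z_i-x}+\frac{2C_1}{1-2\nu^{2/p}}\,t_0^{2/p}.
\]
By \eqref{eq:wcvx} and $z_i\in S$, the first term on the right is at most $(2\nu^2)^i\rho t_0^2/(2\|g\|)$. This bound tends to zero because $2\nu^2\le2\nu^{2/p}<1$. Thus $\ip n{z_0-x}\lesssim t_0^{2/p}$, with a constant independent of $g$. Together with \eqref{eq:z0}, this proves (c).
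\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normalized}(a)]
Apply Lemma~\ref{lem:basic} with the weights $\alpha_k$. The trajectory is bounded, hence $\alpha_k\gtrsim\beta_k$, and so Lemma~\ref{lem:geometry} applies to its accumulation set $\Omega$. Enlarge $C$ so that $C\ge\max\{1,1/\mu\}$, and define the new weights
\[
a_k:=\min\{\alpha_k,\ C\beta_k^{2-p}\}.
\]
Then $\beta_k\lesssim a_k\lesssim\beta_k^{2-p}$. We claim that \eqref{eq:rec} holds with these weights, after enlarging $\rho$ and $K$. Proposition~\ref{prop:criterion} then completes the proof.

Only the indices with $a_k<\alpha_k$ need attention. Fix a large such $k$, and write $x,g,\beta,a$ for $x^k,g(x^k),\beta_k,a_k$ and $n=g/\|g\|$. Then $a=C\beta^{2-p}$ and $\|g\|<\beta^{p-1}/C\le\mu\beta^{p\theta}$. By \eqref{eq:loj}, this implies $f(x)-\bar f\le\beta^p$. (For $\theta=0$, it implies $f(x)=\bar f$.)

If $\|z-x\|\le r$, then Lemma~\ref{lem:geometry}(c) and the inequality $t^{1/p}\le\beta^{1-p}t+\beta$ for $t\ge0$ give
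\begin{align*}
\beta\ip n{z-x}&\le a\big(f(z)-\bar f+\|z-x\|^2\big)+C\beta^2\\
&\le a\big(f(z)-f(x)+\|z-x\|^2\big)+2C\beta^2.
\end{align*}
If $\|z-x\|>r$, then $\beta\le a$, $\|g\|\le1$, and \eqref{eq:wcvx} give
\[
\beta\ip n{z-x}\le a\|z-x\|\le a\Big(f(z)-f(x)+\Big(\frac2r+\frac\rho2\Big)\|z-x\|^2\Big).
\]
Since $\|x^{k+1}-z\|^2=\|x-z\|^2+2\beta\ip n{z-x}+\beta^2$, the claim follows in both cases.
\end{proof}

\section{Proofs of the Nonconvergence Results}\label{sec:negative}

One construction gives both the counterexamples and the lower bounds on the rates.

\begin{proposition}[drift along the solution set]\label{prop:drift}
Let $\{\beta_k\}$ be regular, $\theta\in[0,\frac12]$, $p=1/(1-\theta)$, and $q=2-p/2$. There are a closed disk $D\subset\R^2$ and a weakly convex $f:\R^2\times\R^2\to\R_+$ with bounded sublevel sets such that $\{f=0\}=D\times\{0\}$ and
\begin{equation}\label{eq:globalloj}
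\dist(0,\partial f(x))\ge f(x)^\theta/16\quad\text{whenever }f(x)>0.
\end{equation}
Moreover, the normalized rule has a trajectory along which $f$ is differentiable and which behaves as follows.
\begin{enumerate}
\item If $\sum_k\beta_k^q=\infty$, it does not converge.
\item If $\sum_k\beta_k^q<\infty$, it converges, and $\|x^k-x^\infty\|\gtrsim\sum_{j\ge k}\beta_j^q$ for large $k$.
\end{enumerate}
\end{proposition}

We write $x=(s,y)\in\R^2\times\R^2$. The variable $s$ drifts and the variable $y$ oscillates. Fix $B\ge1$ with $\beta_k-\beta_{k+1}\le B\beta_k^2$ for all $k$, and let $\eta>0$ be a sufficiently small absolute constant. In this section, $\mathcal O(\eta)$ hides only absolute constants, while $\lesssim$ and $\asymp$ may also hide dependence on $B$ and $\eta$.

\subsection{Construction of the Trajectory}

\paragraph{Stages.}
Choose $k_0$ with $B\beta_{k_0}\le\eta$, and define recursively
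\[
b_m=\beta_{k_m},\qquad N_m=2\Big\lceil\frac\eta B\,b_m^{p-2}\Big\rceil,\qquad k_{m+1}=k_m+N_m+2,\qquad\sigma_m=\sqrt{\eta/N_m}.
\]
Stage $m$ consists of the indices $k_m\le k<k_{m+1}$. Since $b_m\le\eta/B\le1$,
\[
0\le b_m-b_{m+1}\le Bb_m^2(N_m+2)\le6\eta b_m.
\]
Thus $\beta_k=(1+\mathcal O(\eta))b_m$ throughout stage $m$. Also $N_m\le N_{m+1}\le2N_m$ and $N_m\asymp b_m^{p-2}$. During the stage, $s$ will travel the distance
\[
l_m:=\sigma_m\sum_{i=0}^{N_m-1}\beta_{k_m+i}=(1+\mathcal O(\eta))\,b_m\sqrt{\eta N_m}.
\]
These definitions give
\begin{equation}\label{eq:scales}
\sigma_ml_m\le\eta b_m,\qquad\frac12\le\frac{l_{m+1}}{l_m}\le2,\qquad
l_m\asymp b_m^{p/2}\asymp\sum_{k=k_m}^{k_{m+1}-1}\beta_k^q,\qquad
l_m^2\asymp\sum_{k=k_m}^{k_{m+1}-1}\beta_k^2.
\end{equation}

\paragraph{The path of $s$.}
We need a bounded polygonal path in $\R^2$ whose consecutive segments $I_m$ have lengths $l_m$ and satisfy
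\begin{equation}\label{eq:separation}
\dist(I_m,I_n)\gtrsim b_m^{p/2}\quad\text{for }n\ge m+2.
\end{equation}
If $\sum_k\beta_k^q<\infty$, place the segments one after another on a line. Then \eqref{eq:separation} follows from \eqref{eq:scales}.

If $\sum_k\beta_k^q=\infty$, then $\sum_ml_m=\infty$. Start at the origin and alternate horizontal \emph{rows} with vertical \emph{climbs}, each made of whole segments. Odd rows run to the right until the first coordinate is at least $1$. Even rows run to the left until it is at most $0$. If row $i$ begins with $I_m$, put $h_i=b_m^{p/2}$, and let the following climb run upward until it has gained height at least $h_i$.

This climb has height $\lesssim h_i$. Row $i$ has length at least $1$, and each of its segments has length $\gtrsim h_{i+1}$. Hence $h_{i+1}\lesssim\sum_{I_m\text{ in row }i}l_m^2$. Since $\sum_ml_m^2<\infty$ by \eqref{eq:scales}, the path is bounded.

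To check \eqref{eq:separation}, consider $I_{m+1}$. If it is vertical, then $I_m$ and $I_n$ are vertically separated by at least $l_{m+1}$. Suppose that it lies in row $i$. If $I_n$ lies in that row or in the following climb, then $I_m$ and $I_n$ are horizontally separated by at least $l_{m+1}$. Otherwise, they are vertically separated by at least $h_i\ge b_{m+1}^{p/2}$.

For either path, let $w_m$ be the unit direction of $I_m$.

\paragraph{Five points for $y$.}
Let $e_1,e_2$ be the standard basis of $\R^2$, and put
\[
\omega=\frac{\sqrt7-1}4\approx0.411,\qquad P^\circ=-\omega(e_1+e_2),\qquad\calP=\{\pm e_1/2,\ \pm e_2/2,\ P^\circ\}.
\]
The point $P^\circ$ is at distance exactly $1$ from $e_1/2$ and from $e_2/2$. The squared distance between distinct points of $\calP$ lies in $[\frac16,1]$, and their squared norms lie in $[0.25,0.34]$. Consequently, if $P,P',Q\in\calP$ with $\|P-P'\|=1$ and $Q\ne P$, then
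\begin{align}
\ip{P-P'}{Q-P}&=\tfrac12\big(\|Q-P'\|^2-1-\|Q-P\|^2\big)\le-\tfrac1{12},\label{eq:five1}\\
\ip{P-P'}{P}&=\tfrac12\big(1+\|P\|^2-\|P'\|^2\big)\ge0.45.\label{eq:five2}
\end{align}

\paragraph{The iterates.}
In stage $m$, let $(e,e')=(e_1,e_2)$ if $m$ is even and $(e,e')=(e_2,e_1)$ if $m$ is odd. The stage starts with $s^{k_m}$ at the beginning of $I_m$ and $y^{k_m}=b_me/2$. Its first $N_m$ steps are
\[
x^{k+1}=x^k+\beta_k\Big(\sigma_mw_m,\ -(-1)^i\sqrt{1-\sigma_m^2}\,e\Big),\qquad k=k_m+i,\quad0\le i<N_m.
\]
They take $s$ to the end of $I_m$. By monotonicity, the alternating sum $\beta_{k_m}-\beta_{k_m+1}+\cdots$ with $i\le N_m$ terms lies in $[0,6\eta b_m]$ for even $i$ and in $[(1-6\eta)b_m,b_m]$ for odd $i$. Hence $y^{k_m+i}=b_m((-1)^ie/2+\mathcal O(\eta))$. Moreover, $\ip e{y^{k_m+i}}$ is nonincreasing along even $i$.

The last two steps keep $s$ fixed and change the axis. With $k=k_m+N_m$, we must go from $y^k=b_m(e/2+\mathcal O(\eta))$ to $y^{k+2}=b_{m+1}e'/2$. The unit circles centered at $e/2$ and $e'/2$ meet transversally at $P^\circ$. So there is a point $y^{k+1}=b_m(P^\circ+\mathcal O(\eta))$ at distance $\beta_k$ from $y^k$ and $\beta_{k+1}$ from $y^{k+2}$.

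We have now defined $x^k$ for all $k\ge k_0$, with $\|x^{k+1}-x^k\|=\beta_k$. Each index $k$ of stage $m$ has a \emph{label} $P_k\in\calP$ such that
\[
y^k=b_m(P_k+\mathcal O(\eta)),\qquad\|P_k-P_{k+1}\|=1.
\]
The labels within a stage are $e/2,-e/2,\dots,-e/2,e/2,P^\circ$. In particular, $\|y^k\|\le0.6\,b_m$.

\subsection{Construction of the Function}

For $k$ in stage $m$, we prescribe the gradient
\[
g^k=(g_s^k,g_y^k):=b_m^{p-1}\,\frac{x^k-x^{k+1}}{\beta_k}.
\]
It satisfies
\begin{equation}\label{eq:gk}
g_y^k=b_m^{p-1}\big(P_k-P_{k+1}+\mathcal O(\eta)\big),\qquad\|g_s^k\|\le b_m^{p-1}\sigma_m\lesssim b_m^{p/2}.
\end{equation}
To prescribe the values, we use the convex function
\[
\Psi_m(s,y)=b_m^{p-1}\Big(\sqrt{1-\sigma_m^2}\,|\ip ey|-\sigma_m\ip{w_m}{s-s^{k_m}}-\frac{b_m}4\Big).
\]
Set $v_k=\Psi_m(x^k)$ for $k_m\le k\le k_m+N_m$, and $v_k=b_m^p/4$ for the last index of the stage. Then $g^k=\nabla\Psi_m(x^k)$ for $k_m\le k<k_m+N_m$. By \eqref{eq:scales}, $v_k=b_m^p(\frac14+\mathcal O(\eta))$ throughout the stage.

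For a large constant $\kappa\ge16$, define
\[
\ell_k(x)=v_k+\ip{g^k}{x-x^k}-\kappa\|s-s^k\|^2.
\]
By \eqref{eq:five2} and \eqref{eq:gk}, we have $v_k-\ip{g_y^k}{y^k}\le(-0.2+\mathcal O(\eta))b_m^p$. Also $\ip{g_s^k}{s-s^k}\le\frac\kappa2\|s-s^k\|^2+\|g_s^k\|^2/(2\kappa)$. Hence, for $\kappa$ large and every $k$ in stage $m$,
\begin{equation}\label{eq:upper}
\ell_k(s,y)\le-\frac{b_m^p}8+b_m^{p-1}\|y\|-\frac\kappa2\|s-s^k\|^2.
\end{equation}

\begin{lemma}[interpolation]\label{lem:interp}
If $\kappa$ is large enough, then $\sup_{k\ge k_0,\,k\ne j}\ell_k(x^j)<v_j$ for every $j\ge k_0$. If $p=2$, there is also a constant $c_0>0$ such that
\begin{equation}\label{eq:margin}
\ell_k(x^j)\le v_j-c_0\big(b^2+\|s^j-s^k\|^2\big)\quad\text{for all distinct }j,k\ge k_0,
\end{equation}
where $b=b_m$ and $m$ is the stage of $\min\{j,k\}$.
\end{lemma}

\begin{proof}
Let $j\ne k$, let $m$ and $b$ be as in the statement, and put $\Delta=\|s^j-s^k\|$. Adjacent stages share only the label $P^\circ$, so the following cases are exhaustive.

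\emph{Case 1: the stages differ by at least two, or they are adjacent and $P_j=P_k=P^\circ$.} Then $\Delta\gtrsim b^{p/2}$, by \eqref{eq:separation} or because $\Delta=l_{m+1}$. For large $\kappa$, \eqref{eq:upper} gives
\[
\ell_k(x^j)\le b^p-\frac\kappa2\Delta^2\le-\frac\kappa4\Delta^2<0<v_j.
\]

\emph{Case 2: the stages are equal or adjacent, and $P_j\ne P_k$.} By \eqref{eq:scales} and \eqref{eq:gk}, both $v_k-v_j$ and $\ip{g_s^k}{s^j-s^k}$ are $\mathcal O(\eta)b^p$. By \eqref{eq:five1}, we have $\ip{g_y^k}{y^j-y^k}\le(-\frac1{12}+\mathcal O(\eta))b^p$. For small $\eta$, therefore,
\[
\ell_k(x^j)\le v_j-\frac{b^p}{24}-\kappa\Delta^2.
\]

\emph{Case 3: the stages are equal and $P_j=P_k$.} The common label is $e/2$ or $-e/2$. At least two of the first $N_m$ steps separate $j$ and $k$, so $\Delta\ge\sigma_mb>0$. We claim that
\[
v_k+\ip{g^k}{x^j-x^k}\le v_j.
\]
For $k<k_m+N_m$, this is the gradient inequality for $\Psi_m$. For $k=k_m+N_m$, we have $j<k$, $g_s^k=0$, and $y^j-y^k=te$ with $t\ge0$. Since $\frac12+\omega<0.92$,
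\[
\ip{g^k}{x^j-x^k}=b^{p-1}t\big(\tfrac12+\omega+\mathcal O(\eta)\big)\le b^{p-1}t\sqrt{1-\sigma_m^2}\le\Psi_m(x^j)-\Psi_m(x^k).
\]
This proves the claim, and hence $\ell_k(x^j)\le v_j-\kappa\Delta^2$.

For a fixed $j$, only finitely many $k$ fall under Cases 2 and 3, so the supremum is strictly below $v_j$. If $p=2$, then $N_m=2$ and $\sigma_m$ is constant. Thus $\Delta\gtrsim b$ in Cases 1 and 3, and \eqref{eq:margin} follows in all three cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Complete the trajectory by setting $x^k=x^{k_0}+(0,e_1\sum_{j=k}^{k_0-1}\beta_j)$ for $k<k_0$. Let $D$ be a closed disk containing all points within distance $2$ of the polygonal path. For a constant $A\ge1$, define
\begin{equation}\label{eq:deff}
h(s,y)=\max\Big\{\frac{\|y\|^p}8,\ A(\ip{e_1}y-b_0),\ \sup_{k\ge k_0}\ell_k(s,y)\Big\},\qquad f(s,y)=h(s,y)+\dist(s,D)^p.
\end{equation}
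The functions $\ell_k$ are uniformly bounded and uniformly Lipschitz on bounded sets, and each $\ell_k+\kappa\|\cdot\|^2$ is convex. Thus $f$ is finite and $2\kappa$-weakly convex. By \eqref{eq:upper}, $h(s,0)=0$. Since $f\ge\|y\|^p/8+\dist(s,D)^p$, the sublevel sets of $f$ are bounded and its zero set is $D\times\{0\}$.

\emph{The sequence is a trajectory.} At $x^j$ with $j\ge k_0$, the first two terms in the maximum are below $v_j$. By Lemma~\ref{lem:interp}, $f=\ell_j$ near $x^j$, and so $\nabla f(x^j)=g^j$. At the finitely many $x^j$ with $j<k_0$, we have $\ip{e_1}{y^j}-b_0\ge b_0/2$. For large $A$, the second term is strictly the largest there, and $\nabla f(x^j)=g^j:=(0,Ae_1)$. In both cases, $x^{j+1}=x^j-\beta_jg^j/\|g^j\|$.

\emph{Proof of \eqref{eq:globalloj}.} Let $f(x)>0$, $g=(g_s,g_y)\in\partial f(x)$, and $\delta=\dist(s,D)$. First suppose that $h(x)\ge\delta^p$. Then $h(x)\ge f(x)/2>0$ and $y\ne0$. The function $h(s,\cdot)$ is convex, vanishes at $0$, and has $g_y$ as a subgradient at $y$. Therefore
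\[
\|g\|\ge\frac{h(x)}{\|y\|}\ge\frac{h(x)}{(8h(x))^{1/p}}\ge\frac{f(x)^\theta}{16}.
\]
Now suppose that $h(x)<\delta^p$. Then $\delta>0$ and $\|y\|\le8\delta$, so \eqref{eq:upper} gives $\ell_k(x)\le8\delta-\frac\kappa2(1+\delta)^2\le-8$ for all $k$. Hence $h$ does not depend on $s$ near $x$, and $\|g_s\|=p\delta^{p-1}\ge(f(x)/2)^\theta$.

\emph{Behavior of the trajectory.} In case (a), the first coordinate of $s^k$ is infinitely often at least $1$ and infinitely often at most $0$. In case (b), $y^k\to0$ and $s^k$ moves monotonically along a bounded segment. For $k$ in stage $m$, \eqref{eq:scales} gives
\[
\|x^k-x^\infty\|\ge\sum_{n>m}l_n\gtrsim\sum_{n\ge m}l_n\gtrsim\sum_{j\ge k}\beta_j^q.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:normalized}(b) and Theorem~\ref{thm:clipped}(b)}

\begin{proof}[Proof of Theorem~\ref{thm:normalized}(b)]
For $\theta<\frac12$, use Proposition~\ref{prop:drift}(a). By \eqref{eq:globalloj}, every stationary point is a minimizer and $f\in\calF_\theta$. For $\theta=0$, we have $f\ge\dist(\cdot,\calX^*)/8$.

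For $\theta\ge\frac12$, we smooth the example with $p=2$. For a small $\varepsilon>0$, define $\tilde f$ by \eqref{eq:deff} with each $\ell_k$ replaced by $\tilde\ell_k:=\ell_k(\cdot+\varepsilon g^k)$, and put $\tilde x^j=x^j-\varepsilon g^j$. For $j\ge k_0$, we have $\tilde\ell_j(\tilde x^j)=v_j$ and $\nabla\tilde\ell_j(\tilde x^j)=g^j$. For distinct $j,k\ge k_0$, the norms of $g^j$ and $g^k$ are at most the number $b$ in \eqref{eq:margin}, so
\[
\tilde\ell_k(\tilde x^j)=\ell_k\big(x^j+\varepsilon(g^k-g^j)\big)\le\ell_k(x^j)+2\varepsilon b^2+4\kappa\varepsilon b\|s^j-s^k\|.
\]
By \eqref{eq:margin}, one small $\varepsilon$ makes the right-hand side at most $v_j$ for all such $j,k$. The first two terms in \eqref{eq:deff} also stay below $v_j$ at $\tilde x^j$, since $\|\tilde y^j\|\le(0.6+\varepsilon)b_m$ in stage $m$. At the finitely many $\tilde x^j$ with $j<k_0$, the second term remains strictly the largest, by continuity. All the points $\tilde s^j$ lie in $D$. Thus $g^j\in\partial\tilde f(\tilde x^j)$ for every $j\ge0$.

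For $\varepsilon\le\frac18$, estimate \eqref{eq:upper} gives $\tilde\ell_k(s,y)\le\|y\|-\frac\kappa2\|s-\tilde s^k\|^2$, and the unit disk around $\tilde s^k$ lies in $D$. This is all that was used about these terms, besides their being affine in $y$, to identify the zero set and to prove \eqref{eq:globalloj}. Both statements therefore hold for $\tilde f$.

Finally, take $\varepsilon<1/(2\kappa)$ and let $F$ be the Moreau envelope of $\tilde f$ with parameter $\varepsilon$. It has a Lipschitz gradient, bounded sublevel sets, and the same minimizers as $\tilde f$. Moreover, $\nabla F(x^j)=g^j$ for all $j$, so the nonconvergent sequence $\{x^j\}$ is a trajectory of the normalized rule for $F$. By \eqref{eq:moreau} and \eqref{eq:globalloj},
\[
0\le F(x)\le(256+\varepsilon/2)\|\nabla F(x)\|^2\quad\text{for all }x.
\]
This is the PL inequality, and it implies $F\in\calF_\theta$ for every $\theta\ge\frac12$.
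\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clipped}(b)]
Use Proposition~\ref{prop:drift}(a) with $\theta=0$ and $p=1$. Then $\|g^k\|=1$ for $k\ge k_0$ and $\|g^k\|=A\ge1$ for $k<k_0$. So the clipped rule produces the same trajectory as the normalized rule, and the plain rule does so from index $k_0$ on.

It remains to reach $x^{k_0}$ with the plain rule. By \eqref{eq:upper}, the first and third terms in \eqref{eq:deff} are at most $\|y\|$. With $A=4$, the second term is thus strictly the largest on the whole ray $\{x^{k_0}+(0,te_1):t\ge b_0\}$. Started from $x^{k_0}+(0,4e_1\sum_{j<k_0}\beta_j)$, the plain rule arrives at $x^{k_0}$ at iteration $k_0$.
\end{proof}

\section{Convergence Rates with Polynomial Step Size Rules}\label{sec:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $p=1/(1-\theta)$ in part (a) and $p=1$ in part (b), and put $q=2-p/2$. Section~\ref{sec:positive} shows that Proposition~\ref{prop:criterion} applies, with $\varphi(t)$ a multiple of $t^{1-\theta}$. Let $k'=\lceil k/2\rceil$, and let $m$ minimize $G_j$ over $k'\le j\le k$. Since $\sum_{j=k'}^ka_j\gtrsim1$, we have $G_m\lesssim\sqrt{u_{k'}}$. Since $\gamma(2-p)\le1$, we have $\beta_m^{p/2}\lesssim k^{1-\gamma q}$. Applying \eqref{eq:diam} at the index $m$ gives
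\begin{equation}\label{eq:master}
\|x^k-x^\infty\|\lesssim u_{k'}^{1-\theta}+u_{k'}^{1/2}+k^{1-\gamma q}.
\end{equation}
It remains to estimate $u_k$. Note that $\tau_k\asymp k^{1-2\gamma}$.

\emph{Upper bound in (a).} Let $\delta_k=\dist(x^k,\{f\le\bar f\})$, which tends to zero. Lemma~\ref{lem:geometry}(a) and (b) give $f(x^k)-\bar f\gtrsim\delta_k^p$. In \eqref{eq:rec}, take $z$ to be a point of $\{f\le\bar f\}$ nearest to $x^k$. Since $a_k\gtrsim1/(k+1)$ and $p<2$, we get for large $k$
\[
\delta_{k+1}^2\le\Big(1-\frac2{k+1}\Big)\delta_k^2+K\beta_k^2.
\]
Hence $(k+1)^2\delta_{k+1}^2\le k^2\delta_k^2+K(k+1)^2\beta_k^2$, and summing gives $\delta_k^2\lesssim k^{1-2\gamma}$. Since $f_\lambda(x^k)-\bar f\le\delta_k^2/(2\lambda)$, estimate \eqref{eq:ubound} gives $u_k\lesssim k^{1-2\gamma}$. As $\theta<\frac12$ and $\frac12-\gamma\le1-\gamma q$, the last term in \eqref{eq:master} dominates.

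\emph{Upper bound in (b).} Let $\vartheta=\max\{\theta,\gamma/(4\gamma-2)\}\in(\frac12,1)$, so that $(1-\gamma)/(2\vartheta-1)\le2\gamma-1$. We claim that
\begin{equation}\label{eq:urate}
u_k\lesssim k^{-(1-\gamma)/(2\vartheta-1)}.
\end{equation}
If $u_j\le M\tau_j$ for some $j\in[k',k]$, then $u_k\lesssim k^{1-2\gamma}$ and \eqref{eq:urate} holds. Otherwise, \eqref{eq:three} and \eqref{eq:loj} give $G_j\gtrsim u_j^\vartheta$ for all these $j$, and so $u_j-u_{j+1}\gtrsim\beta_ju_j^{2\vartheta}$. By convexity of $t\mapsto t^{1-2\vartheta}$, this implies $u_{j+1}^{1-2\vartheta}-u_j^{1-2\vartheta}\gtrsim\beta_j$ for $k'\le j<k$. Summing proves \eqref{eq:urate}.

The first two terms in \eqref{eq:master} are therefore $\lesssim k^{-(1-\gamma)(1-\vartheta)/(2\vartheta-1)}$. If $\vartheta=\gamma/(4\gamma-2)$, this equals $k^{1-3\gamma/2}$. If $\vartheta=\theta$, it is the second term in the statement.

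\emph{Lower bounds.} Proposition~\ref{prop:drift}(b) gives the lower bound in (a). Its example with $\theta=0$ belongs to every $\calF_\theta$, and its trajectory is also one of the clipped rule, because $\|g^k\|\ge1$ for all $k$. This gives the lower bound $k^{1-3\gamma/2}$ in (b).

For the other term in (b), let $\theta>\frac12$ and $\nu=1/(1-\theta)>2$. Take $f(x)=|x|^\nu/\nu$ on $\R$ and a small $x^0>0$. Then $x^{k+1}=x^k(1-\beta_k(x^k)^{\nu-2})$, so $(x^{k+1})^{2-\nu}-(x^k)^{2-\nu}\asymp\beta_k$. Thus $x^k\asymp k^{-(1-\gamma)/(\nu-2)}$, and $1/(\nu-2)=(1-\theta)/(2\theta-1)$. The slower of the two examples matches the upper bound.
\end{proof}

\section{Applications to Some Variants of the Subgradient Method}\label{sec:variants}

In this section, $\{\beta_k\}$ is admissible and $\sum_k\beta_k^{3/2}<\infty$.

\subsection{Proximal Subgradient Method}

Consider minimizing $\psi=f+r$, where $f:\R^d\to\R$ is $\rho$-weakly convex, and $r$ is proper, lower semicontinuous, $\rho_r$-weakly convex, and Lipschitz on its domain with constant $L_r>0$. This includes minimization over a closed convex set. Starting from $x^0\in\operatorname{dom}r$, the method of \cite[Section 4.3]{LZZS} is
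\begin{equation}\label{eq:prox}
x^{k+1}=\prox_{\alpha_k,r}\big(x^k-\alpha_kg(x^k)\big),\qquad\alpha_k=\frac{\beta_k}{\|g(x^k)\|+L_r}.
\end{equation}

\begin{corollary}\label{cor:prox}
Suppose that $\psi$ has bounded sublevel sets and the KL property at its stationary points, and that $2\rho_r\beta_0\le L_r$. Then the iterates of \eqref{eq:prox} converge to a stationary point of $\psi$.
\end{corollary}

\begin{proof}
We have $\alpha_k\rho_r\le\frac12$. By \cite[Lemma 4(b)]{LZZS}, for every $z$,
\[
(1-\alpha_k\rho_r)\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\alpha_k\Big(\psi(x^k)-\psi(z)-\frac\rho2\|x^k-z\|^2\Big)+\beta_k^2.
\]
Dividing by $1-\alpha_k\rho_r$ gives \eqref{eq:rec} for $\psi$, with modulus $\rho+\rho_r$, $K=2$, and $a_k=\alpha_k/(1-\alpha_k\rho_r)$. The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:length} and Proposition~\ref{prop:criterion} do not use finiteness of the objective away from the iterates and their proximal points, so they apply to $\psi$. The trajectory is bounded, hence $a_k\asymp\beta_k$, and Proposition~\ref{prop:criterion} applies with $p=1$.
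\end{proof}

\subsection{Stochastic Subgradient Method}

Li et al.\ \cite{LZZS} also asked about the stochastic method in nonconvex settings without interpolation. Let $\xi_0,\xi_1,\dots$ be independent copies of a random variable $\xi$, and let $g(x,\xi)$ be measurable with
\[
g(x):=\Exp[g(x,\xi)]\in\partial f(x),\qquad\|g(x,\xi)\|\le\Lambda(x).
\]
Here $\Lambda\ge1$ is a known, measurable, locally bounded function, which may grow arbitrarily fast. Following Gao and Deng \cite{GD}, who studied finite-time stationarity, we scale the step size by this bound:
\begin{equation}\label{eq:ssm}
x^{k+1}=x^k-a_kg(x^k,\xi_k),\qquad a_k=\beta_k/\Lambda(x^k).
\end{equation}

\begin{corollary}\label{cor:ssm}
If $f$ in \eqref{eq:problem} has the KL property at its stationary points, then the iterates of \eqref{eq:ssm} converge almost surely to a stationary point.
\end{corollary}

The clipped rule is a noiseless instance of \eqref{eq:ssm}, so the exponent $\frac32$ cannot be increased.

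\begin{proof}
Let $\calH_k=\sigma(\xi_0,\dots,\xi_{k-1})$ and $\zeta_k=a_k(g(x^k)-g(x^k,\xi_k))$. Then $\Exp[\zeta_k\mid\calH_k]=0$ and $\|\zeta_k\|\le2\beta_k$. Recursion \eqref{eq:rec} holds with $K=1$ and the extra term $2\ip{\zeta_k}{x^k-z}$. Therefore \eqref{eq:descent} becomes
\begin{equation}\label{eq:sdescent}
f_\lambda(x^{k+1})\le f_\lambda(x^k)-\tfrac12a_kG_k^2+\rho\beta_k^2+\ip{\zeta_k}{\nabla f_\lambda(x^k)}.
\end{equation}
Thus $f_\lambda(x^k)-f^*+\rho\tau_k+\frac12\sum_{j<k}a_jG_j^2$ is a nonnegative supermartingale. Almost surely, it follows that $u_0<\infty$, that $f_\lambda(x^k)$ has a limit $\bar f$, and that the trajectory is bounded. Then $a_k\gtrsim\beta_k$ with a random constant. Since $\|x^{k+1}-x^k\|\le\beta_k$, we get $G_k\to0$ as in Lemma~\ref{lem:basic}.

\emph{Step 1: $\sum_k\beta_kG_k<\infty$ almost surely.} Let $t_k=k^{3/5}$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, with probability at least $1-k^{-2}$,
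\[
\sum_{j=k}^n\ip{\zeta_j}{\nabla f_\lambda(x^j)}\le2t_k\sum_{j=k}^n\beta_j^2G_j^2+\frac{2\log k}{t_k}\quad\text{for all }n\ge k.
\]
By the Borel--Cantelli lemma, this almost surely holds for all large $k$. Monotonicity and $\sum_k\beta_k^{3/2}<\infty$ give $\beta_k\lesssim k^{-2/3}$, so $t_k\beta_k\to0$. The right-hand side is therefore at most $u_k/4+k^{-1/2}$ for large $k$. Summing \eqref{eq:sdescent} yields
\[
\tfrac14u_k\le f_\lambda(x^k)-\bar f+\rho\tau_k+k^{-1/2}.
\]
The sequence $\bar\beta_j=\beta_j+(j+1)^{-3/4}$ is admissible, $\sum_j\bar\beta_j^{3/2}<\infty$, and $\tau_k+k^{-1/2}\lesssim\sum_{j\ge k}\bar\beta_j^2$. So \eqref{eq:three} holds along almost every trajectory with $\bar\beta$ in place of $\beta$. Lemma~\ref{lem:length} with $p=1$ proves the claim.

\emph{Step 2: the trajectory is Cauchy.} Put
\[
R_m=\max\Big\{\|x^n-x^m\|:\ n\ge m,\ \sum_{j=m}^{n-1}\beta_j\le4\Big\}.
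\]
Inequality \eqref{eq:gronwall} holds for $\Exp[D_{j+1}^2\mid\calH_j]$, with $\beta_j$ in place of $a_j$. Add to $D_j^2$ the terms $\beta_iG_m^2+\beta_i^2$ that remain in the window, and divide by $\prod_{i=m}^{j-1}(1+(2\rho+1)\beta_i)$. The result is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(R_m>t\mid\calH_m)\lesssim(G_m^2+\beta_m)/t^2$, and integration gives
\[
\Exp[R_m\mid\calH_m]\lesssim G_m+\sqrt{\beta_m}.
\]
By Step 1, the partial sums $S_m=\sum_{i\le m}\beta_i\Exp[R_i\mid\calH_i]$ are almost surely bounded. Since $S_m$ is $\calH_m$-measurable, we have $\Exp\sum_m\beta_mR_m\mathbf 1_{\{S_m\le N\}}\le N$ for every $N$. Hence $\sum_m\beta_mR_m<\infty$ almost surely.

Split the large indices into consecutive windows on which $\sum_j\beta_j\in[1,2]$, and let $m_i$ minimize $R_m$ over the $i$-th window. Then $\sum_iR_{m_i}<\infty$, and every iterate with index between $m_i$ and $m_{i+1}$ lies within $R_{m_i}$ of $x^{m_i}$. So $\{x^k\}$ converges, and its limit is stationary because $G_k\to0$.
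\end{proof}

\section{Conclusion and Discussion}

We determined which regular step size sequences make the subgradient method converge on weakly convex \L ojasiewicz functions, and we found the optimal rates for polynomial step sizes. Square summability, which suffices for convex functions, does not suffice even under sharpness. The normalized rule needs $\sum_k\beta_k^{q(\theta)}<\infty$, which no nonsummable sequence satisfies once $\theta\ge\frac12$. The clipped rule keeps the trajectory bounded for the same reason as the normalized rule, and it needs only $\sum_k\beta_k^{3/2}<\infty$ for every KL function. It is therefore the safer choice when $\theta$ is unknown.

Our negative results are worst-case statements. The function depends on the step size sequence, the initial point is chosen, and the construction uses infinitely many pieces. They do not determine the thresholds for the semialgebraic subclass or under random initialization. We also do not know whether regularity of the step sizes can be dropped from them, or whether four is the smallest dimension in which these thresholds occur.

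\end{document}
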